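\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\hbQ}{\hat{\mathbf{Q}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\fN}{f_{\mathrm{N}}}
\newcommand{\fA}{f_{\mathrm{A}}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\Hr}{\mathrm{H}_{\mathrm{r}}}
\newcommand{\rG}{\mathrm{G}}
\newcommand{\Ef}{E_{\mathrm{fix}}}
\newcommand{\Es}{E_{\mathrm{seq}}}
\newcommand{\Em}{E_{\mathrm{MMD}}}

\begin{document}
\title{Optimal Error Exponents of Outlier Hypothesis Testing for Continuous Sequences}
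\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outlier hypothesis testing asks which of $M$ observed sequences, if any, follow an anomalous distribution instead of the nominal one. For real-valued sequences with both distributions and the number of outliers unknown, Zhu and Zhou gave lower bounds on the error exponents of kernel-based fixed-length, sequential and two-phase tests, and left the converse open. We determine the optimal exponents of all three designs. Given a required misclassification and false alarm exponent, our distribution free tests attain the largest possible false reject exponent simultaneously for all pairs of densities that are not mutually singular. No smoothness or tail condition is needed, and the optimal sequential test uses no search over sets of outliers. We also determine the factor by which a two-phase test must be allowed to extend its sample in order to match the best sequential test for every pair. With at most one outlier, the factor $1+1/(M-2)$ suffices. With at most $T$ outliers, the required factor has order $\min\{T,\log M\}$, and for $T\ge(\log M)^3$ it equals $\log M+(1-\frac{1}{M-2T})\log\log M+O(1)$.
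\end{abstract}

\section{Introduction}

In outlier hypothesis testing, $M$ independent i.i.d.\ sequences are observed. A majority of them have a nominal probability density function (pdf) $\fN$. The others, called outliers, have an anomalous pdf $\fA$. Neither pdf is known, and there may be no outlier at all. A test can fail by naming the wrong set of outliers (misclassification), by naming none when some exist (false reject), or by naming some when none exist (false alarm). We seek the best tradeoff among the exponential decay rates of these three error probabilities.

For finite alphabets, the problem was formulated by Li, Nitinawarat and Veeravalli~\cite{LNV}. Zhou, Wei and Hero~\cite{ZWH} found optimal fixed-length tests under the generalized Neyman--Pearson criterion of Gutman~\cite{Gutman}. This criterion prescribes a misclassification and false alarm exponent for all pairs of distributions and asks for the largest false reject exponent at each pair. For sequential tests, Diao and Zhou~\cite{DZ} obtained exact exponents when the number of outliers is known. Achievability results for an unknown number appear in~\cite{LNVseq,DWZ}.

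For continuous sequences, Zou \emph{et al.}~\cite{Zou} proposed tests based on the maximum mean discrepancy (MMD). The work closest to ours is by Zhu and Zhou~\cite{ZZ}, who bounded all three exponents of MMD-based fixed-length, sequential and two-phase tests. They later gave a low-complexity fixed-length test~\cite{ZZ2}. Suppose the kernel takes values in $[0,K_0]$. The false reject guarantees of these papers require thresholds below $\mathrm{MMD}^2(\fN,\fA)$. For such thresholds, every exponent guaranteed by \cite[Theorems 1--6]{ZZ} or \cite[Theorem 2]{ZZ2} is at most
\begin{equation}\label{emmd}
\Em:=\frac{\big(\mathrm{MMD}^2(\fN,\fA)\big)^2}{32K_0^2\big(1+\frac1{M-2}\big)}.
\end{equation}

These results leave three questions. The first is what the optimal exponents are, and the second is whether exhaustive search can be avoided without losing performance. Both are raised in the conclusion of~\cite{ZZ}. The third concerns the two-phase test, which takes either $n$ or $Kn$ samples. Its bounds in~\cite{ZZ} agree with the sequential bounds when $K$ is large, but it was not known whether one value of $K$ gives optimal sequential performance for all distributions, or how large that value must be.

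\subsection{Main Contributions}
We characterize the optimal false reject exponent under the generalized Neyman--Pearson criterion for fixed-length, sequential and two-phase tests (Theorems~\ref{thm:fix}--\ref{thm:tp}). The results hold for any upper bound $T<M/2$ on the number of outliers. Our fixed-length test already improves on the sequential guarantees of~\cite{ZZ}. At the same false alarm exponent, its false reject exponent is at least $9\Em$ for $T=1$ and at least $3\Em$ in general. In the Gaussian example of~\cite{ZZ} with $T=1$, the factor exceeds $120$. Our optimal sequential test has complexity polynomial in $M$.

We then determine the least $K$ for which two phases match the optimal sequential test at every pair of distributions and every threshold (Theorems~\ref{thm:one} and~\ref{thm:many}). We find its order for all $(M,T)$, and its value up to an absolute additive constant for $T\ge(\log M)^3$. To our knowledge, Theorems~\ref{thm:seq}--\ref{thm:many} have no counterpart even for finite alphabets.

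\subsection{Other Related Works}
Several ingredients of our tests are borrowed. The scoring function is from~\cite{LNV}. The rule that thresholds the second smallest score is from~\cite{Gutman,ZWH}, and the finite-alphabet version of Theorem~\ref{thm:fix} for $T=1$ is in~\cite{ZWH}. Slowly refined partitions were used by Tusn\'ady~\cite{Tusnady} to extend the test of Hoeffding~\cite{Hoeffding} to general spaces. Other optimality results for one- and two-sample problems on general spaces include~\cite{ZG,ZCCY,Ramdas}. The idea of stopping when the empirical distributions resemble some model appears in~\cite{HLW,DZ,LW}, and Li and Wang~\cite{LW} showed that two widely separated stopping times suffice in universal classification. Two-phase tests are due to Lalitha and Javidi~\cite{LJ}, who considered two known distributions; see~\cite{ZDB} for classification. Our clustering step is the farthest-point rule of Bu, Zou and Veeravalli~\cite{BZV}, also used in~\cite{ZZ2}.

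\subsection{Organization of the Rest of the Paper}
Section~\ref{sec:form} states the problem and defines the exponent functions. Section~\ref{sec:res} treats the three test designs, and Section~\ref{sec:K} treats the length of the second phase. Section~\ref{sec:num} gives a numerical comparison and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection*{Notation}
Logarithms are natural and $[M]:=\{1,\dots,M\}$. The set of pdfs on $\mathbb R$ is $\cF$, and we identify a pdf with its distribution. We write $D(\cdot\|\cdot)$ for the Kullback--Leibler (KL) divergence and $\|\cdot\|$ for the $L^1$ norm. Bold letters denote $M$-tuples of distributions, and $D(\bQ\|\bP):=\sum_jD(Q_j\|P_j)$. For a non-empty $\cA\subseteq[M]$, let $\bar Q_\cA:=|\cA|^{-1}\sum_{j\in\cA}Q_j$. Under $\PP_\bQ$ and $\EE_\bQ$, the sequences are independent and the $j$-th one is i.i.d.\ with distribution $Q_j$.

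\subsection{Hypotheses and Error Probabilities}
Fix integers $M\ge3$ and $1\le T<M/2$, and let $\cC:=\{\cB\subseteq[M]:1\le|\cB|\le T\}$. The case of at most one outlier is $T=1$. The case of multiple outliers in~\cite{ZZ} is $T=\lceil M/2\rceil-1$. The hypotheses are:
\begin{itemize}
\item $\rH_\cB$, $\cB\in\cC$: the sequences in $\cB$ have pdf $\fA$ and the others have pdf $\fN\ne\fA$;
\item $\Hr$: all sequences have pdf $\fN$.
\end{itemize}
Let $\cP_\cB$ be the set of tuples in $\cF^M$ that are constant on $\cB$ and constant on $\cB^c$. We call the elements of $\cP:=\bigcup_{\cB\in\cC}\cP_\cB$ \emph{models}. A model is \emph{null} if all its entries agree, in which case it belongs to every $\cP_\cB$. A non-null model determines $(\cB,\fN,\fA)$. We call it \emph{overlapping} if $\fN$ and $\fA$ are not mutually singular.

A test is a family $(\tau_n,\phi_n)_{n\ge1}$, where $\tau_n$ is a stopping time and $\phi_n$ is a decision based on the first $\tau_n$ samples of each sequence. Randomization is allowed. For a non-null $\bP\in\cP_\cB$, the misclassification and false reject probabilities are
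\[
\beta_n(\bP):=\PP_\bP\{\phi_n\notin\{\rH_\cB,\Hr\}\},\qquad \zeta_n(\bP):=\PP_\bP\{\phi_n=\Hr\}.
\]
For a null $\bP$, the false alarm probability is $\alpha_n(\bP):=\PP_\bP\{\phi_n\ne\Hr\}$. A test is \emph{$\lambda$-reliable} if
\[
\liminf_{n\to\infty}-\tfrac1n\log\beta_n(\bP)\ge\lambda\quad\text{and}\quad\liminf_{n\to\infty}-\tfrac1n\log\alpha_n(\bP')\ge\lambda
\]
for every non-null model $\bP$ and every null model $\bP'$. We denote the lower and upper limits of $-\frac1n\log\zeta_n(\bP)$ by $\underline E(\bP)$ and $\overline E(\bP)$. In~\cite{ZZ}, exponents are normalized by $\EE[\tau_n]$ instead of $n$. Our tests have $\tau_n\ge n$, so the two conventions agree whenever $\EE[\tau_n]\le n+o(n)$.

\subsection{Scoring and Exponent Functions}
Let $\bQ$ be a tuple of distributions on any alphabet, and let $\cB\in\cC$. Let $\pi_\cB\bQ$ be the tuple equal to $\bar Q_\cB$ on $\cB$ and to $\bar Q_{\cB^c}$ on $\cB^c$. The score of $\cB$ and the second smallest score are
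\[
\rG_\cB(\bQ):=D(\bQ\|\pi_\cB\bQ),\qquad h(\bQ):=\min_{\cD,\cD'\in\cC:\ \cD\ne\cD'}\max\{\rG_\cD(\bQ),\rG_{\cD'}(\bQ)\}.
\]
Each $\rG_\cB$ is finite and convex. If $\bP$ is constant on $\cB$ and on $\cB^c$, then
\begin{equation}\label{pyth}
D(\bQ\|\bP)=\rG_\cB(\bQ)+D(\pi_\cB\bQ\|\bP),\qquad h(\bP)=\min_{\cD\ne\cB}\rG_\cD(\bP).
\end{equation}
For a non-null model $\bP$ and $\lambda\ge0$, define
\begin{align}
\Ef(\lambda|\bP)&:=\inf\{D(\bQ\|\bP):\ \bQ\in\cF^M,\ h(\bQ)\le\lambda\},\label{ef}\\
\Es(\lambda|\bP)&:=\inf\{D(\bQ\|\bP):\ \bQ\in\cP,\ h(\bQ)\le\lambda\}.\label{es}
\end{align}
Both are non-increasing in $\lambda$, and $\Ef\le\Es$. Appendix~\ref{app:pre} shows that $h(\bP)>0$ and that both functions are positive exactly when $\lambda<h(\bP)$. It also shows that, if $\bP$ has $s$ outliers, their common value at $\lambda=0$ is
\begin{equation}\label{e0}
E_0(\bP):=-M\log\int \fA^{\,s/M}\fN^{\,1-s/M}.
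\end{equation}

\section{Results for the Three Test Designs}\label{sec:res}

Let $\Pi_k$ be the partition of $\mathbb R$ into $2^k$ intervals of equal standard Cauchy probability. These partitions are nested and generate the Borel sets. We write $Q^{[k]}$ for the distribution that $Q$ induces on $\Pi_k$. Set
\[
k_n:=\lfloor\tfrac12\log_2n\rfloor,\qquad \nu_n:=\frac{M\log(n+1)}{\sqrt n},\qquad\varepsilon_n:=n^{-1/8}.
\]
Let $\hbQ_n$ be the tuple of empirical distributions on $\Pi_{k_n}$ of the first $n$ samples of the $M$ sequences.

\subsection{Fixed-length Test}
\subsubsection{Test Design and Asymptotic Intuition}
Let $\hat\cB$ minimize $\rG_\cB(\hbQ_n)$ over $\cC$, with ties broken in a fixed order. Given $\lambda>0$, take $\tau_n=n$ and
\begin{equation}\label{fixtest}
\phi_n=\begin{cases}\rH_{\hat\cB}&\text{if }h(\hbQ_n)>\lambda+\nu_n,\\ \Hr&\text{otherwise.}\end{cases}
\end{equation}
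By \eqref{pyth}, the score of $\cB$ is the smallest exponential cost at which $\rH_\cB$ can produce the observed histograms. If two scores are below $\lambda$, then naming any set of outliers would make an error too likely under one of the two hypotheses. The test outputs $\Hr$ essentially only when it is forced to in this way.

\subsubsection{Theoretical Results and Discussions}
\begin{theorem}\label{thm:fix}
Let $\lambda>0$.
\begin{enumerate}
\item For every $n$ and all models, the test \eqref{fixtest} satisfies $\beta_n\le e^{-n\lambda}$ and $\alpha_n\le e^{-n\lambda}$.
\item For every non-null model $\bP$, it satisfies $\underline E(\bP)\ge\Ef(\lambda|\bP)$.
\item Conversely, every $\lambda$-reliable test with $\tau_n=n$ satisfies $\overline E(\bP)\le\Ef(\lambda|\bP)$ for every overlapping model $\bP$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:fix}. The point specific to continuous sequences is that quantization costs nothing in the exponent, even for irregular densities. We prove this by a martingale compactness argument.

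The theorem shows that all three error probabilities decay exponentially when $\lambda<h(\bP)$. When $\lambda>h(\bP)$, Lemma~\ref{lem:com} shows that every $\lambda$-reliable fixed-length test has $\zeta_n(\bP)\to1$. The following explicit bounds allow a comparison with MMD-based tests.

\begin{corollary}\label{cor}
Let $\delta:=\frac12\|\fA-\fN\|$. Let $c_T:=\frac{M-2}{M-1}$ if $T=1$ and $c_T:=\frac12$ otherwise. The misclassification exponent of the test \eqref{fixtest} is at least $\max\{\lambda,c_T\delta^2/2\}$, and
\[
h(\bP)\ge2c_T\delta^2,\qquad \sqrt{\Ef(\lambda|\bP)}\ge\sqrt{2c_T}\,\delta-\sqrt\lambda .
\]
For any kernel with values in $[0,K_0]$, we have $c_T\delta^2/2\ge2\Em$. If $\lambda\le\Em$, then $\Ef(\lambda|\bP)\ge9\Em$ for $T=1$, and $\Ef(\lambda|\bP)\ge3\Em$ for every $T$.
\end{corollary}
To apply the corollary, take any test from \cite[Theorems 1--6]{ZZ} or \cite[Theorem 2]{ZZ2}. Let $\lambda$ be its guaranteed false alarm exponent, which does not depend on $(\fN,\fA)$. At every pair whose squared MMD exceeds the thresholds of that test, the test \eqref{fixtest} then has strictly larger misclassification and false reject exponents than those guaranteed there.

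\subsection{Sequential Test}
\subsubsection{Test Design and Asymptotic Intuition}
The test uses the following \emph{fitting step}, whose input is a tuple $\hbQ$ of distributions on $\Pi_{k_n}$. Let $j^*$ maximize $\|\hat Q_j-\hat Q_1\|$.
\begin{itemize}
\item If $\|\hat Q_{j^*}-\hat Q_1\|\le\varepsilon_n$, return $\bR=(\hat Q_1,\dots,\hat Q_1)$ with label $\Hr$.
\item Otherwise, let $R_j$ be whichever of $\hat Q_1$ and $\hat Q_{j^*}$ is closer to $\hat Q_j$. This splits $[M]$ into two classes. If one class $\hat\cB$ belongs to $\cC$ and $\max_j\|\hat Q_j-R_j\|\le\varepsilon_n$, return $\bR$ with label $\rH_{\hat\cB}$. If not, the step fails.
\end{itemize}
Fix $\lambda_1>0$ and $0\le\lambda_2\le\lambda_1$. At time $n$, apply the fitting step to $\hbQ_n$. If it returns $\bR$ with $h(\bR)>\lambda_1$, stop and output the label. If it returns $\bR$ with $h(\bR)\le\lambda_2$, stop and output $\Hr$. In all other cases, continue to time $n^2$. Then apply the fitting step to the empirical distributions of all $n^2$ samples, with the same $\Pi_{k_n}$ and $\varepsilon_n$, and output its label, or $\Hr$ if it fails.

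Histograms far from every model are rare whatever the truth is, so continuing on them barely affects the expected stopping time. A false reject at time $n$ therefore requires the data to imitate a model. This is why $\cP$ replaces $\cF^M$ in \eqref{es}.

\subsubsection{Theoretical Results and Discussions}
\begin{theorem}\label{thm:seq}
Let $\lambda_1>0$ and $0\le\lambda_2\le\lambda_1$.
\begin{enumerate}
\item The sequential test satisfies $\EE_\bP[\tau_n]\le n+o(1)$ if the model $\bP$ is null or $h(\bP)\notin[\lambda_2,\lambda_1]$. If $\lambda_1=\lambda_2$, this bound holds uniformly over all models.
\item Uniformly over all models, $\beta_n$ and $\alpha_n$ are at most $e^{-n\lambda_1+o(n)}$.
\item For every non-null model $\bP$, we have $\underline E(\bP)\ge\Es(\lambda_2|\bP)$.
\item Conversely, suppose that a $\lambda_1$-reliable test satisfies
\begin{equation}\label{budget}
\limsup_{n\to\infty}\tfrac1n\EE_\bQ[\tau_n]\le1\quad\text{for every model $\bQ$ that is null or has }h(\bQ)<\lambda_2.
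\end{equation}
Then $\overline E(\bP)\le\Es(\lambda_2|\bP)$ for every overlapping model $\bP$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:seq}. Two choices of $\lambda_2$ deserve mention. With $\lambda_1=\lambda_2=\lambda$, the expected stopping time is controlled under every model, and the optimal false reject exponent is $\Es(\lambda|\bP)$. With $\lambda_2=0$, it is controlled under the null hypothesis and under well separated pairs, as in~\cite{ZZ}. The optimal false reject exponent is then the closed form \eqref{e0}, whatever the value of $\lambda_1$.

The test does not enumerate $\cC$. Indeed, $\rG_\cD(\bR)$ depends on $\cD$ only through $|\cD|$ and $|\cD\cap\hat\cB|$, so $h(\bR)$ is a minimum of $O(T^2)$ sums with at most $\sqrt n$ terms each. Counting the quantization of a sample or a logarithm as one operation, the expected cost under the models in part 1 is $O(Mn+T^2\sqrt n)$.

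\subsection{Two-phase Test}
\subsubsection{Test Design and Asymptotic Intuition}
Fix a real number $K\ge1$. At time $n$, the two-phase test acts as the sequential test does. If it does not stop, it continues to time $\lfloor Kn\rfloor$ and applies \eqref{fixtest} with $(n,\lambda)$ replaced by $(\lfloor Kn\rfloor,\lambda_1/K)$. The threshold can be divided by $K$ because reliability is measured on the scale $n$, while the second decision uses $Kn$ samples.

\subsubsection{Theoretical Results and Discussions}
\begin{theorem}\label{thm:tp}
Let $\lambda_1>0$, $0\le\lambda_2\le\lambda_1$ and $K\ge1$, and define
\[
E_{\mathrm{tp}}(\bP):=\min\big\{\Es(\lambda_2|\bP),\ K\Ef(\lambda_1/K\,|\,\bP)\big\}.
\]
\begin{enumerate}
\item The two-phase test satisfies parts 1 and 2 of Theorem~\ref{thm:seq}, and $\underline E(\bP)\ge E_{\mathrm{tp}}(\bP)$ for every non-null model $\bP$.
\item Conversely, every $\lambda_1$-reliable test that satisfies \eqref{budget} and $\tau_n\le Kn$ has $\overline E(\bP)\le E_{\mathrm{tp}}(\bP)$ for every overlapping model $\bP$.
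\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:tp}. The converse allows stopping at any time up to $Kn$. Under a given deadline, additional phases therefore cannot improve the exponent.

\section{Results for the Length of the Second Phase}\label{sec:K}

In this section $\lambda_1=\lambda_2=\lambda$, so that the expected stopping time is controlled under every model. Define
\[
K^*(M,T):=\inf\big\{K\ge1:\ K\Ef(\lambda/K|\bP)\ge\Es(\lambda|\bP)\text{ for all $\lambda>0$ and all overlapping }\bP\big\}.
\]
The quantity $K\Ef(\lambda/K|\bP)$ is non-decreasing in $K$. By Theorems~\ref{thm:seq} and~\ref{thm:tp}, if $K>K^*$, then the two-phase test matches the optimal sequential test at every overlapping model and every threshold. If $K<K^*$, then there are a model and a threshold at which no test with deadline $Kn$ does so.

\subsection{Case of at Most One Outlier}
\begin{theorem}\label{thm:one}
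If $T=1$, then for every $\lambda\ge0$ and every non-null model $\bP$,
\[
\Ef(\lambda|\bP)\le\Es(\lambda|\bP)\le\Big(1+\frac1{M-2}\Big)\Ef(\lambda|\bP).
\]
Consequently, $K^*(M,1)\le1+\frac1{M-2}$.
\end{theorem}
The proof is in Appendix~\ref{app:one}. In particular, the option of doubling the sample once is always enough.

\subsection{Case of Multiple Outliers}
\begin{theorem}\label{thm:many}
There is an absolute constant $C$ such that the following holds for all $M\ge3$ and $1\le T<M/2$.
\begin{enumerate}
\item $\frac18\min\{T,\log M\}\le K^*(M,T)\le C\min\{T,\log M\}$.
\item If $T\ge(\log M)^3$, then
\[
\Big|K^*(M,T)-\log M-\Big(1-\frac1{M-2T}\Big)\log\log M\Big|\le C.
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:many}. The sharp upper bound comes from an inequality $h(\pi_\cB\bQ)\le\kappa\,h(\bQ)$, valid for all $\bQ$ and $\cB$. The lower bounds come from distributions that differ only on two rare events.

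For the choice $T=\lceil M/2\rceil-1$ of~\cite{ZZ}, the theorem gives
\[
K^*=\begin{cases}\log M+O(1)&\text{if $M$ is odd,}\\ \log M+\frac12\log\log M+O(1)&\text{if $M$ is even.}\end{cases}
\]
Parity enters for the following reason. When there are $T$ outliers, a competing hypothesis can exchange the roles of the two distributions by declaring $T$ nominal sequences to be the outliers. That hypothesis misplaces only $M-2T$ sequences.

\section{Numerical Results}\label{sec:num}
We evaluate the bounds in the example of~\cite{ZZ}, where $M=10$, $T=1$, $\fN=\mathcal N(0,1)$, $\fA=\mathcal N(1.5,1)$, and the kernel is Gaussian with unit bandwidth. Here $\mathrm{MMD}^2=\frac2{\sqrt3}(1-e^{-3/8})\approx0.3611$, so $\Em\approx0.00362$. Also $\delta\approx0.5467$, $h(\bP)>0.531$ by Corollary~\ref{cor}, and $E_0(\bP)=1.0125$. The table lists guaranteed asymptotic exponents computed from these values; no simulation is involved.
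\begin{center}
\begin{tabular}{l|c|c|c}
\hline
Test & False alarm & Misclassification & False reject\\ \hline
Ceiling \eqref{emmd} on the guarantees of \cite{ZZ,ZZ2} & $0.00362$ & $0.00362$ & $0.00362$\\
Fixed-length, $\lambda=\Em$ & $0.00362$ & $0.132$ & $0.447$\\
Fixed-length, $\lambda=0.132$ & $0.132$ & $0.132$ & $0.133$\\
Sequential, $(\lambda_1,\lambda_2)=(0.53,0)$ & $0.53$ & $0.53$ & $1.0125$\\ \hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}
We found the optimal error exponents of fixed-length, sequential and two-phase outlier hypothesis tests for continuous sequences with an unknown number of outliers. We also determined how long the second phase must be for a two-phase test to lose nothing against sequential tests.

Some questions remain. Our choices of $k_n$, $\nu_n$ and $\varepsilon_n$ serve the asymptotic analysis and are not tuned for short sequences. The fixed-length test, and hence the second phase of the two-phase test, still searches over $\cC$. Finally, we have not identified the bounded term in Theorem~\ref{thm:many}.

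\appendix
\subsection{Preliminary Lemmas}\label{app:pre}
We use data processing, joint convexity and lower semicontinuity of the KL divergence, together with Pinsker's inequality. We also use the fact that, along nested finite partitions generating the Borel sets, $D(Q^{[k]}\|P^{[k]})\uparrow D(Q\|P)$~\cite{vEH} and $\|Q^{[k]}-P^{[k]}\|\uparrow\|Q-P\|$. Quantization commutes with $\pi_\cB$, so
\begin{equation}\label{mono}
\rG_\cB(\bQ^{[k]})\uparrow\rG_\cB(\bQ),\qquad h(\bQ^{[k]})\uparrow h(\bQ).
\end{equation}
The tuple $\hbQ_n$ takes at most $(n+1)^{M\sqrt n}=e^{n\nu_n}$ values, and each value $\bR$ has probability at most $e^{-nD(\bR\|\bP^{[k_n]})}$~\cite{CK}. Hence, for any set $\cE$ of such values,
\begin{equation}\label{types}
\PP_\bP\{\hbQ_n\in\cE\}\le\exp\Big\{n\nu_n-n\min_{\bR\in\cE}D(\bR\|\bP^{[k_n]})\Big\}.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $\eta:=h(\bQ)$. There are $e_1,\dots,e_M\in[0,\eta]$ with $\sum_je_j\le2\eta$ and the following property. For all $k,l\in[M]$, there are distributions $U,V,W$ such that
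\[
D(Q_k\|U)\le e_k,\qquad D(V\|U)\le\eta,\qquad D(V\|W)\le\eta,\qquad D(Q_l\|W)\le e_l.
\]
\end{lemma}
\begin{proof}
Choose $\cD\ne\cD'$ in $\cC$ with scores at most $\eta$, and call $\cD,\cD^c,\cD',\cD'^c$ blocks. Let $e_j$ be the larger value of $D(Q_j\|\bar Q_\cA)$ over the two blocks $\cA$ containing $j$. Then $e_j\le\eta$ and $\sum_je_j\le2\eta$.

We claim that some block $\cA\ni k$ meets some block $\cA'\ni l$. Otherwise, each block containing $k$ is disjoint from the complement of the other block containing $k$, so these two blocks coincide. This is impossible because $\cD\ne\cD'$ and $|\cD|+|\cD'|<M$. Now take $j\in\cA\cap\cA'$ and $(U,V,W)=(\bar Q_\cA,Q_j,\bar Q_{\cA'})$.
\end{proof}

Lemma~\ref{lem:chain} implies that $h(\bQ)=0$ if and only if all entries of $\bQ$ agree. For an overlapping $\bP$, let $f_0$ be the pdf proportional to $\fA^{s/M}\fN^{1-s/M}$. Then $D((f,\dots,f)\|\bP)=MD(f\|f_0)+E_0(\bP)$ for every pdf $f$, so $\Ef(0|\bP)=\Es(0|\bP)=E_0(\bP)$. For a mutually singular pair, all three quantities are infinite.

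Next let $\bP$ be overlapping, and put $\bQ_t:=(1-t)\bQ+t(f_0,\dots,f_0)$. By convexity, $h(\bQ_t)\le(1-t)h(\bQ)$ and $D(\bQ_t\|\bP)\le(1-t)D(\bQ\|\bP)+tE_0(\bP)$. Also, $\bQ_t$ is a model whenever $\bQ$ is. Letting $t\downarrow0$ shows that
\begin{equation}\label{strict}
\text{for $\lambda>0$ and overlapping $\bP$, the infima \eqref{ef} and \eqref{es} may be restricted to }h(\bQ)<\lambda.
\end{equation}

\begin{lemma}\label{lem:cont}
There is a function $\omega$, depending only on $M$, with $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$ and the following property. On any alphabet, if $\max_j\|Q_j-R_j\|\le\varepsilon$, then $|\rG_\cB(\bQ)-\rG_\cB(\bR)|\le\omega(\varepsilon)$ for all $\cB$, and hence $|h(\bQ)-h(\bR)|\le\omega(\varepsilon)$.
\end{lemma}
\begin{proof}
Let $q=(q_1,\dots,q_M)$ be the vector of densities of $\bQ$. Then $\rG_\cB(\bQ)=\int\chi_\cB(q)$, where
\[
\chi_\cB(q):=\sum_jq_j\log q_j-\sum_{\cA\in\{\cB,\cB^c\}}|\cA|\,\bar q_\cA\log\bar q_\cA .
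\]
This function is continuous and homogeneous of degree one on $[0,\infty)^M$. For each $\xi>0$, there is therefore a constant $C_\xi$ with
\[
|\chi_\cB(q)-\chi_\cB(r)|\le\xi(|q|_1+|r|_1)+C_\xi|q-r|_1 .
\]
Indeed, this follows from boundedness and uniform continuity when $|q|_1+|r|_1=1$, and it extends by homogeneity. Integrating, we may take $\omega(\varepsilon)=\inf_{\xi>0}M(2\xi+C_\xi\varepsilon)$.
\end{proof}

By Lemma~\ref{lem:cont} and Pinsker's inequality, $\Ef(\lambda|\bP)>0$ if $\lambda<h(\bP)$. If $\lambda\ge h(\bP)$, the choice $\bQ=\bP$ shows that \eqref{ef} and \eqref{es} both vanish.

\begin{lemma}\label{lem:quant}
Let $\bP$ be a non-null model, let $\lambda\ge0$, and let $a_n\to0$. Then
\begin{align*}
\liminf_{n\to\infty}-\tfrac1n\log\PP_\bP\{h(\hbQ_n)\le\lambda+a_n\}&\ge\Ef(\lambda|\bP),\\
\liminf_{n\to\infty}-\tfrac1n\log\PP_\bP\big\{h(\hbQ_n)\le\lambda+a_n,\ \min_\cB\rG_\cB(\hbQ_n)\le a_n\big\}&\ge\Es(\lambda|\bP).
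\end{align*}
\end{lemma}
\begin{proof}
Let $c$ be the left side of either inequality, and assume $c<\infty$. By \eqref{types}, along a subsequence there are tuples $\bR_n$ on $\Pi_{k_n}$ that satisfy the conditions in the event and have $\limsup D(\bR_n\|\bP^{[k_n]})\le c$. By a diagonal argument, we may assume that for every $l$ the coarsening $\bR_n^{[l]}$ converges to some $\bR^{(l)}$. These limits are consistent under coarsening. Data processing, lower semicontinuity and Lemma~\ref{lem:cont} give
\[
D(\bR^{(l)}\|\bP^{[l]})\le c,\qquad h(\bR^{(l)})\le\lambda.
\]
In the second case they also give $\min_\cB\rG_\cB(\bR^{(l)})=0$.

Fix $j$, and regard $X_l:=R^{(l)}_j/P_j^{[l]}$ as a function on $\mathbb R$ that is constant on the cells of $\Pi_l$. Under $P_j$, the sequence $(X_l)$ is a non-negative martingale with mean one and $\EE[X_l\log X_l]\le c$. It is thus uniformly integrable and converges in $L^1(P_j)$ to some $X$. The pdf $Q_j:=XP_j$ satisfies $Q_j^{[l]}=R_j^{(l)}$ for all $l$. Letting $l\to\infty$ and using \eqref{mono}, we obtain $D(\bQ\|\bP)\le c$ and $h(\bQ)\le\lambda$. In the second case $\min_\cB\rG_\cB(\bQ)=0$ as well, which means $\bQ\in\cP$. So $\bQ$ is feasible in \eqref{ef} or \eqref{es}, respectively.
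\end{proof}

\begin{lemma}\label{lem:com}
Consider a $\lambda$-reliable test. Let $\bQ\in\cF^M$ and $t>0$ satisfy $t\,h(\bQ)<\lambda$. Then $\PP_\bQ\{\tau_n\le tn,\ \phi_n\ne\Hr\}\to0$. If also $\liminf_n\PP_\bQ\{\tau_n\le tn\}>0$, then $\overline E(\bP)\le tD(\bQ\|\bP)$ for every non-null model $\bP$.
\end{lemma}
\begin{proof}
Let $\cE_n$ be events determined by the first $\lfloor tn\rfloor$ samples and the randomization. If $D(\bQ\|\bR)<\infty$ and $\xi>0$, then the law of large numbers for the log-likelihood ratio gives
\begin{equation}\label{com}
\PP_\bQ(\cE_n)\le e^{tn(D(\bQ\|\bR)+\xi)}\,\PP_\bR(\cE_n)+o(1).
\end{equation}
There are two distinct sets $\cD\in\cC$ with $t\,\rG_\cD(\bQ)<\lambda$. For each of them, take $\bR=\pi_\cD\bQ$ and $\cE_n=\{\tau_n\le tn,\ \phi_n\notin\{\rH_\cD,\Hr\}\}$. Under $\bR$, this event implies a misclassification if $\bR$ is non-null and a false alarm if $\bR$ is null. Hence $\PP_\bR(\cE_n)\le e^{-n\lambda+o(n)}$, and \eqref{com} with small $\xi$ gives $\PP_\bQ(\cE_n)\to0$. The two events together cover $\{\tau_n\le tn,\ \phi_n\ne\Hr\}$, which proves the first claim.

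Under the additional assumption, $\PP_\bQ\{\tau_n\le tn,\ \phi_n=\Hr\}$ is bounded away from zero for large $n$. We may assume $D(\bQ\|\bP)<\infty$. Apply \eqref{com} to this event with $\bR=\bP$, and let $\xi\downarrow0$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:fix} and Corollary \ref{cor}}\label{app:fix}
If a misclassification or a false alarm occurs under $\bP$, then $\bP\in\cP_\cB$ for some $\cB\ne\hat\cB$. By \eqref{pyth} and the choice of $\hat\cB$,
\begin{equation}\label{mis}
D(\hbQ_n\|\bP^{[k_n]})\ge\rG_\cB(\hbQ_n)\ge h(\hbQ_n)>\lambda+\nu_n .
\end{equation}
Part 1 follows from \eqref{types}. Part 2 is the first bound of Lemma~\ref{lem:quant} with $a_n=\nu_n$. For part 3, apply Lemma~\ref{lem:com} with $t=1$ to every $\bQ$ with $h(\bQ)<\lambda$, and use \eqref{strict}. This proves Theorem~\ref{thm:fix}.

For the corollary, let $\bP$ equal $\fA$ on $\cB$ and $\fN$ on $\cB^c$. We claim that, on any alphabet and for every $\bQ$,
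\begin{equation}\label{tri}
\sqrt{D(\bQ\|\bP)}+\sqrt{h(\bQ)}\ge\sqrt{2c_T}\,\delta .
\end{equation}
Choose $\cD\ne\cB$ with $\rG_\cD(\bQ)\le h(\bQ)$. Let $p,q,r\in\mathbb R^M$ list the probabilities of the set $\{\fA>\fN\}$ under $\bP$, $\bQ$ and $\pi_\cD\bQ$. By Pinsker's inequality and the triangle inequality, the left side of \eqref{tri} is at least $\sqrt2\,|p-r|_2$. One of $\cD$ and $\cD^c$ contains $i\ge1$ outliers and $i'\ge1$ nominal indices, and $(i,i')=(1,M-2)$ when $T=1$. Since $r$ is constant on that set, $|p-r|_2^2\ge\delta^2ii'/(i+i')\ge c_T\delta^2$. This proves \eqref{tri}.

The bounds on $h(\bP)$ and $\Ef$ follow at once. On a misclassification, \eqref{mis} and \eqref{tri} on $\Pi_{k_n}$ give $D(\hbQ_n\|\bP^{[k_n]})\ge c_T\delta^2/2-o(1)$. The misclassification bound then follows from \eqref{types}.

Finally, write $\fA-\fN=\delta(f_+-f_-)$ with pdfs $f_\pm$. For a kernel with values in $[0,K_0]$, we have $\mathrm{MMD}^2(\fN,\fA)=\delta^2\,\mathrm{MMD}^2(f_+,f_-)\le2K_0\delta^2$. Hence $\Em\le\frac{M-2}{8(M-1)}\delta^4$. Since $\delta\le1$, the quantity $2c_T\delta^2$ is at least $16\Em$ for $T=1$, and at least $8\Em$ in general. The remaining claims follow because $(4-1)^2=9$ and $(\sqrt8-1)^2>3$.

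\subsection{Proof of Theorem \ref{thm:seq}}\label{app:seq}
\subsubsection{The fitting step}
For $N\in\{n,n^2\}$, let $\cG_N$ be the event that the empirical distributions of $N$ samples on $\Pi_{k_n}$ satisfy $\max_j\|\hat Q_j-P_j^{[k_n]}\|\le\varepsilon_n/8$. Hoeffding's inequality and a union bound over all sets of cells give
\[
\PP_\bP(\cG_N^c)\le M2^{\sqrt n}\exp\{-Nn^{-1/4}/128\}.
\]
Uniformly in $\bP$, therefore, $n^2\PP_\bP(\cG_n^c)\to0$ and $-\frac1n\log\PP_\bP(\cG_{n^2}^c)\to\infty$.

On $\cG_N$, the histograms of two sequences with the same pdf are within $\varepsilon_n/4$ of each other. Suppose first that $\|\hat Q_{j^*}-\hat Q_1\|>\varepsilon_n$. Then sequences $1$ and $j^*$ have different pdfs, and $\|\fA^{[k_n]}-\fN^{[k_n]}\|>3\varepsilon_n/4$. Any two histograms from different pdfs are thus more than $\varepsilon_n/2$ apart, and the step succeeds with the true label. Suppose next that $\|\hat Q_{j^*}-\hat Q_1\|\le\varepsilon_n$. Then the step succeeds with label $\Hr$. For a non-null $\bP$, this case requires $\|\fA^{[k_n]}-\fN^{[k_n]}\|\le5\varepsilon_n/4$, which is false for large $n$.

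In summary, on $\cG_N$ the step never fails and never returns a wrong non-null label. For each fixed model and large $n$, it returns the true label. Errors at time $n^2$ therefore do not affect parts 2 and 3.

\subsubsection{Expected stopping time}
It suffices to show that $\tau_n=n$ on $\cG_n$ for large $n$, since then $\EE_\bP[\tau_n]\le n+n^2\PP_\bP(\cG_n^c)$. If $\lambda_1=\lambda_2$, the test stops whenever the fitting step succeeds. If $\bP$ is null, then $h(\bR)=0$ on $\cG_n$. In the remaining case, Lemma~\ref{lem:cont} gives $|h(\bR)-h(\bP^{[k_n]})|\le\omega(2\varepsilon_n)$ on $\cG_n$. Since $h(\bP^{[k_n]})\to h(\bP)\notin[\lambda_2,\lambda_1]$, the test again stops. This proves part 1.

\subsubsection{Errors at time $n$}
Whenever the step succeeds, $\min_\cB\rG_\cB(\bR)=0$, and each score of $\bR$ is within $\omega(\varepsilon_n)$ of the corresponding score of $\hbQ_n$. A misclassification or false alarm at time $n$ implies that $h(\bR)>\lambda_1$ and that $\bP\in\cP_\cB$ for some $\cB\ne\hat\cB$. By \eqref{pyth},
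\[
D(\hbQ_n\|\bP^{[k_n]})\ge\rG_\cB(\hbQ_n)\ge\rG_\cB(\bR)-\omega(\varepsilon_n)>\lambda_1-\omega(\varepsilon_n).
\]
Part 2 follows from \eqref{types}. A false reject at time $n$ implies $h(\hbQ_n)\le\lambda_2+\omega(\varepsilon_n)$ and $\min_\cB\rG_\cB(\hbQ_n)\le\omega(\varepsilon_n)$. Part 3 follows from the second bound of Lemma~\ref{lem:quant}.

\subsubsection{Converse}
Let $\bQ$ be a model that is null or has $h(\bQ)<\lambda_2$. Then $t\,h(\bQ)<\lambda_1$ for all $t>1$ close enough to $1$. By \eqref{budget} and Markov's inequality, $\liminf_n\PP_\bQ\{\tau_n\le tn\}\ge1-1/t>0$. Lemma~\ref{lem:com} with $t\downarrow1$ gives $\overline E(\bP)\le D(\bQ\|\bP)$. The infimum over these $\bQ$ equals $\Es(\lambda_2|\bP)$. This holds by \eqref{strict} if $\lambda_2>0$, and because $h$ vanishes exactly on null models if $\lambda_2=0$. This proves part 4.

\subsection{Proof of Theorem \ref{thm:tp}}\label{app:tp}
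The first phase is that of the sequential test. The analysis of the stopping time and of the errors at time $n$ in Appendix~\ref{app:seq} therefore applies. Each error in the second phase is an error of the same kind for the fixed-length test with parameters $(\lfloor Kn\rfloor,\lambda_1/K)$. By Theorem~\ref{thm:fix}, that test has misclassification and false alarm probabilities at most $e^{-(n-1)\lambda_1}$. Its false reject exponent on the scale $n$ is at least $K\Ef(\lambda_1/K|\bP)$. A union bound gives part 1.

For part 2, Theorem~\ref{thm:seq} gives $\overline E(\bP)\le\Es(\lambda_2|\bP)$. Lemma~\ref{lem:com} with $t=K$ gives $\overline E(\bP)\le KD(\bQ\|\bP)$ whenever $h(\bQ)<\lambda_1/K$. By \eqref{strict}, $\overline E(\bP)\le K\Ef(\lambda_1/K|\bP)$.

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}
For $r\ge1$, define the generalized Jensen--Shannon divergence
\[
\Gamma_r(U,W):=\min_Z\{D(U\|Z)+rD(W\|Z)\},
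\]
where the minimum is attained at $Z=(U+rW)/(1+r)$. It is jointly convex in $(U,W)$ and non-decreasing in $r$, and $\Gamma_{cr}\le c\,\Gamma_r$ for $c\ge1$.

We describe a construction for general $T$, since it is needed again later. Let $\bP\in\cP_\cB$ with $|\cB|=T$, and let $\bQ\in\cF^M$. Choose $\cD\ne\cB$ with $\rG_\cD(\bQ)\le h(\bQ)$. Since $|\cD|\le T$, there is an index $j\in\cB\setminus\cD$. Put $\cA:=\cB^c\cap\cD^c$ and $r:=|\cA|\ge M-2T$. Let $\bR\in\cP_\cB$ equal $Q_j$ on $\cB$ and $\bar Q_\cA$ on $\cB^c$. Convexity gives
\begin{equation}\label{copy}
D(\bR\|\bP)\le\max\Big\{T,\frac{M-T}r\Big\}D(\bQ\|\bP),\qquad
\Gamma_r(Q_j,\bar Q_\cA)\le\sum_{l\in\cA\cup\{j\}}D(Q_l\|\bar Q_{\cD^c})\le h(\bQ).
\end{equation}
When $T=1$, we have $r=M-2$ and $h(\bR)=\Gamma_{M-2}(Q_j,\bar Q_\cA)\le h(\bQ)$. Hence $\Es(\lambda|\bP)\le\frac{M-1}{M-2}\Ef(\lambda|\bP)$. The bound on $K^*$ follows from $\Ef(\lambda/K|\bP)\ge\Ef(\lambda|\bP)$.

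\subsection{Proof of Theorem \ref{thm:many}}\label{app:many}
Put $L:=\log M$ and $g:=M-2T\ge1$. By Theorem~\ref{thm:one}, we may assume $T\ge2$, so that $M\ge5$. Part 1 shows that $K^*$ is finite. In part 2 we may therefore assume that $M$ exceeds an absolute constant, which is what ``large $M$'' means below.

\subsubsection{Elementary inequalities}
For $u,w\ge0$, let $d(u,w):=u\log(u/w)-u+w$ and $H(u,w):=(\sqrt u-\sqrt w)^2$. For pdfs, $D(U\|W)=\int d(u,w)\ge\int H(u,w)$, where lower-case letters denote pointwise values. We use $d(u,w)\le(u-w)^2/w$ and $(u-w)^2\le2(u+w)H(u,w)$, as well as
\begin{equation}\label{bm}
d(u,w)\le\big(2+\max\{0,\log(u/w)\}\big)H(u,w).
\end{equation}
This is a pointwise form of an inequality of Birg\'e and Massart~\cite{BM}. To verify it, put $x=\sqrt{u/w}$. For $x\ge1$ it reads $\log x\le\frac{(3x-1)(x-1)}{2(2x-1)}$, and for $x\le1$ it reads $\log x\le\frac{(3x-1)(x-1)}{2x^2}$. Both are equalities at $x=1$. The right side minus the left side has derivative $\frac{(x-1)^2(3x-1)}{x(2x-1)^2}\ge0$ in the first case and $-\frac{(x-1)^2}{x^3}\le0$ in the second.

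For $z=(u+rw)/(1+r)$, these inequalities give $d(u,z)\le(2+\log(r+1))H(u,w)$ and $r\,d(w,z)\le2H(u,w)$. Thus $\Gamma_r(U,W)\le(4+\log(r+1))\int H(u,w)$. By Lemma~\ref{lem:chain} and the triangle inequality for the Hellinger distance, $\int H(q_k,q_l)\le16h(\bQ)$ for all $k,l$. Joint convexity now gives, for all non-empty $\cA,\cA'\subseteq[M]$,
\begin{equation}\label{crude}
\Gamma_r(\bar Q_\cA,\bar Q_{\cA'})\le16\big(4+\log(r+1)\big)h(\bQ).
\end{equation}

Next let $\bR\in\cP_\cB$ equal $U$ on $\cB$ and $W$ on $\cB^c$, and let $s=|\cB|$. Then
\begin{equation}\label{hR}
h(\bR)\le\Gamma_{M-s}(U,W),\qquad h(\bR)\le\begin{cases}\Gamma_s(W,U)&\text{if }s<T,\\ g\,\Gamma_s(W,U)&\text{if }s=T.\end{cases}
\end{equation}
For the first bound, evaluate $\rG_\cD(\bR)$ with $\cD$ obtained by removing one index from $\cB$. If $s=1$, use instead that every score is at most $D(\bR\|(Z,\dots,Z))$ for every $Z$, by \eqref{pyth}. For the second bound with $s<T$, add one index to $\cB$. With $s=T$, take $\cD\subseteq\cB^c$ of size $T$. Then $\rG_\cD(\bR)=\min_Z\{gD(W\|Z)+sD(U\|Z)\}\le g\,\Gamma_s(W,U)$.

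Finally, let $\bP\in\cP_\cB$ and $\kappa\ge1$. Since $D(\pi_\cB\bQ\|\bP)\le D(\bQ\|\bP)$ by \eqref{pyth},
\begin{equation}\label{reduce}
h(\pi_\cB\bQ)\le\kappa\,h(\bQ)\ \text{ for all }\bQ\quad\Longrightarrow\quad\Ef(\lambda/\kappa|\bP)\ge\Es(\lambda|\bP)\ \text{ for all }\lambda .
\end{equation}
In that case, $K=\kappa$ suffices for all models in $\cP_\cB$.

\subsubsection{Upper bound in part 1}
By \eqref{crude}--\eqref{reduce}, $K=16(4+L)$ suffices for all models, and $K=16(4+\log T)$ suffices for models with $s<T$. If $M<3T$, the first value is $O(T)$. It remains to treat $s=T$ and $M\ge3T$. In \eqref{copy} we then have $M-T\le2r$. Hence $D(\bR\|\bP)\le TD(\bQ\|\bP)$, and by \eqref{hR},
\[
h(\bR)\le\Gamma_{M-T}(Q_j,\bar Q_\cA)\le2\Gamma_r(Q_j,\bar Q_\cA)\le T\,h(\bQ).
\]
Thus $\Es(\lambda|\bP)\le T\Ef(\lambda/T|\bP)$, and $K=T$ suffices.

\subsubsection{A two-point inequality}
Let $M$ be large, and define
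\[
b:=1+\log L,\qquad\kappa_0:=L+b,\qquad\theta:=\frac b{\kappa_0}\le\frac12,\qquad
\kappa_1:=\Big(1-\frac\theta g\Big)\kappa_0=L+\Big(1-\frac1g\Big)b,
\]
\[
\rho(u,w):=d\Big(u,\frac{u+(M-1)w}M\Big),\qquad\Delta(u,w):=(1-\theta)u+\theta w-u^{1-\theta}w^\theta .
\]

\begin{lemma}\label{lem:two}
For large $M$, if $D(V\|U)\le\eta$ and $D(V\|W)\le\eta$, then $\int H(u,w)\le2\eta$ and
\[
\int\Big[\Big(1-\frac\theta g\Big)\rho(u,w)+\theta\rho(w,u)\Big]\le(\kappa_1+6)\eta .
\]
\end{lemma}
\begin{proof}
The identity $(1-\theta)d(v,u)+\theta d(v,w)=d(v,u^{1-\theta}w^\theta)+\Delta(u,w)$ gives $\int\Delta(u,w)\le\eta$. The same identity with $\frac12$ in place of $\theta$ gives $\int H(u,w)\le2\eta$. It therefore suffices to bound the integrand by $\kappa_1\Delta(u,w)+3H(u,w)$. We use three facts.

(i) We have $\rho(u,w)\le(L+2)H(u,w)$ always, and $\rho(u,w)\le2H(u,w)$ if $u\le w$. This follows from \eqref{bm}, because $z:=(u+(M-1)w)/M$ lies between $u$ and $w$ and $u/z\le M$.

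(ii) We have $\theta H\le\Delta$, which is the refined Young inequality of~\cite{KM}. Indeed, $\Delta-\theta H=(1-2\theta)u+2\theta\sqrt{uw}-u^{1-\theta}w^\theta$, and this is non-negative by the weighted arithmetic--geometric mean inequality.

(iii) If $u\ge w$, then $\rho(u,w)\le\kappa_0\Delta(u,w)$. By homogeneity, take $u=1$. Then $w\le z=e^{-x}$ for some $x\in[0,L]$. Since $\Delta(1,\cdot)$ decreases on $[0,1]$, it is enough to show that
\[
\psi(x):=\kappa_0\Delta(1,e^{-x})-d(1,e^{-x})=L+1-x+(b-1)e^{-x}-\kappa_0e^{-\theta x}
\]
is non-negative on $[0,L]$. We have $\psi(0)=\psi'(0)=0$ and $\psi''(x)=(b-1)e^{-x}-b\theta e^{-\theta x}$. As $M\to\infty$ we have $b\theta\to0$, so $\psi''$ is positive at $0$ and changes sign once. Thus $\psi$ is first convex and non-negative, and then concave, and only the endpoint $L$ needs checking. Using $\theta L=b-b\theta$,
\[
\psi(L)\ge1-\kappa_0e^{-\theta L}=1-\frac{\kappa_0}{eL}\,e^{b\theta}\longrightarrow1-\frac1e>0 .
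\]

If $u\ge w$, then (iii) and (i) bound the integrand by $\kappa_1\Delta+2\theta H$. If $u\le w$, then (i) and (ii) bound it by $2H+\theta(L+2)H\le3H+L\Delta$. Since $L\le\kappa_1$, the lemma follows.
\end{proof}

\subsubsection{Upper bound in part 2}
Fix $\bQ$ and $\cB$, and put $\eta=h(\bQ)$ and $s=|\cB|$. By \eqref{reduce}, it suffices to show $h(\pi_\cB\bQ)\le(\kappa_1+19)\eta$ for large $M$. If $s<L^3$, then $s<T$, and \eqref{crude} and \eqref{hR} give $h(\pi_\cB\bQ)\le16(4+\log(L^3+1))\eta\le L\eta$. From now on, let $s\ge L^3$, so that $M-s\ge L^3$ too.

We first bound the effect of perturbing the arguments of $\Gamma_r$. For $p>1$, maximizing $d(x,z)-p\,d(x,u)$ over $x$ gives
\begin{equation}\label{fen}
d(x,z)\le p\,d(x,u)+(p-1)u\big[(u/z)^{1/(p-1)}-1\big]-u+z .
\end{equation}
Take $z=(u+(M-1)w)/M$ and $p\ge L^3$, and put $y:=\log(u/z)\le L$. Since $e^t\le1+t+t^2$ for $t\le1$, the right side of \eqref{fen} is at most $p\,d(x,u)+d(u,z)+uy^2/(p-1)$. Moreover,
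\[
d(u,z)=u(y-1+e^{-y})\ge\frac{uy^2}{2+\max\{y,0\}}.
\]
This follows from Taylor's formula for $y\le0$, and from $(2+y)e^{-y}\ge2-y$ for $y\ge0$. With $\xi:=(L+2)/(L^3-1)$, we conclude that
\[
d(x,z)\le p\,d(x,u)+(1+\xi)\rho(u,w),
\]
which also holds trivially when $u=0$. Next, \eqref{fen} with $p=2$ and $w$ in place of $u$ reads $d(x',z)\le2d(x',w)+(w-z)^2/z$. For $r\le M$, we have $r(w-z)^2/z\le(u-w)^2/(u+w)\le2H(u,w)$. Using this $z$ in the definition of $\Gamma_r$, we obtain, for all pdfs $U',W',U,W$,
\begin{equation}\label{pert}
\Gamma_r(U',W')\le pD(U'\|U)+2rD(W'\|W)+(1+\xi)\int\rho(u,w)+2\int H(u,w).
\end{equation}

Fix $k\in\cB$ and $l\in\cB^c$, and take $U,V,W$ from Lemma~\ref{lem:chain}. Apply \eqref{pert} with $(p,r)=(s,M-s)$, and again with the roles of the two indices exchanged and $(p,r)=(M-s,s)$. This gives
\begin{align*}
\Gamma_{M-s}(Q_k,Q_l)&\le2se_k+2(M-s)e_l+4\eta+(1+\xi)\textstyle\int\rho(u,w),\\
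\Gamma_s(Q_l,Q_k)&\le2se_k+2(M-s)e_l+4\eta+(1+\xi)\textstyle\int\rho(w,u).
\end{align*}
Add these with weights $1-\theta/g$ and $\theta$, whose sum is at most $\frac32$. By Lemma~\ref{lem:two},
\begin{equation}\label{pair}
\Big(1-\frac\theta g\Big)\Gamma_{M-s}(Q_k,Q_l)+\theta\,\Gamma_s(Q_l,Q_k)\le3se_k+3(M-s)e_l+6\eta+(1+\xi)(\kappa_1+6)\eta .
\end{equation}
On the other hand, combining the two bounds in \eqref{hR} with weights $1-\theta/g$ and $\theta/g$ gives
\[
h(\pi_\cB\bQ)\le\Big(1-\frac\theta g\Big)\Gamma_{M-s}(\bar Q_\cB,\bar Q_{\cB^c})+\theta\,\Gamma_s(\bar Q_{\cB^c},\bar Q_\cB).
\]
By joint convexity, this is at most the average of the left side of \eqref{pair} over $(k,l)\in\cB\times\cB^c$. The average of $se_k+(M-s)e_l$ is $\sum_je_j\le2\eta$. Therefore, for large $M$,
\[
h(\pi_\cB\bQ)\le\big[12+(1+\xi)(\kappa_1+6)\big]\eta\le(\kappa_1+19)\eta .
\]
Hence $K^*\le L+(1-1/g)\log L+20$ for large $M$.

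\subsubsection{Lower bounds}
Both lower bounds follow from one family of examples.

\begin{lemma}\label{lem:ex}
Let $T\ge2$, $\gamma\in[1/g,1]$, $v\in[0,1]$ and $\sigma\in(0,1)$. Then $K^*(M,T)\ge a/c$, where
\[
a:=\min\Big\{(1-\sigma)\log\frac M2,\ \frac{\sigma^2T}2,\ \frac{\sigma^2\gamma M}4\Big\},\qquad c:=\max\{d(v,1),\ vL+\gamma\}.
\]
\end{lemma}
\begin{proof}
Consider pdfs that are constant on three disjoint unit intervals $I_1,I_2,I_3$ and vanish elsewhere, and list their three masses. For small $\epsilon>0$, put
\[
\fA=(\epsilon,\,0,\,1-\epsilon),\qquad\fN=(0,\,\gamma\epsilon,\,1-\gamma\epsilon),\qquad V=(v\epsilon,\,0,\,1-v\epsilon).
\]
Let $\bP\in\cP_\cB$ be the overlapping model with these $\fN,\fA$ and with $|\cB|=T$. Below, $\epsilon\to0$ while all other parameters stay fixed.

We first bound $\Ef$ from above. Fix $j\in\cB$, and obtain $\bQ$ from $\bP$ by replacing the $j$-th entry with $V$. With $r=M-T$,
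\begin{align*}
\rG_\cB(\bQ)&\le D(\bQ\|\bP)=\epsilon\,d(v,1)+O(\epsilon^2),\\
\rG_{\cB\setminus\{j\}}(\bQ)&=\Gamma_r(V,\fN)=v\epsilon\log(r+1)+\gamma\epsilon\,r\log(1+1/r)+O(\epsilon^2)\le\epsilon(vL+\gamma)+O(\epsilon^2).
\end{align*}
Hence there is $\lambda'=\epsilon c+O(\epsilon^2)$ with $\Ef(\lambda'|\bP)\le\lambda'$.

We next show that every model $\bR$ with $D(\bR\|\bP)<\epsilon a$ has $h(\bR)\ge\epsilon a$. Let $\bR$ equal $U$ on $\cA\in\cC$ and $W$ on $\cA^c$. If $\cA\ne\cB$, then $\cA^c$ meets both $\cB$ and $\cB^c$, so finiteness of the divergence forces $W(I_1)=W(I_2)=0$. Each index in $\cA^c$ then contributes at least $\gamma\epsilon$ to $D(\bR\|\bP)$. The total exceeds $\gamma\epsilon M/2\ge\epsilon a$, a contradiction. Thus $\cA=\cB$, and $U(I_2)=W(I_1)=0$. Since $d(x,1)\ge\sigma^2/2$ for $x\le1-\sigma$, the last two terms in the definition of $a$ force
\[
U(I_1)>(1-\sigma)\epsilon,\qquad W(I_2)>(1-\sigma)\gamma\epsilon .
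\]
Take any $\cD\ne\cB$ in $\cC$, and put $N:=|\cD^c|>M/2$ and $i:=|\cB\setminus\cD|$. Then $1\le i\le N-g$, because $\cD^c$ contains at least $g$ indices outside $\cB$. Keeping only the contribution of $\cD^c$ on $I_1\cup I_2$,
\[
\rG_\cD(\bR)\ge(1-\sigma)\epsilon\Big[i\log\frac Ni+\gamma(N-i)\log\frac N{N-i}\Big].
\]
The bracket is concave in $i$, so its minimum on $[1,N-g]$ is at an endpoint. At $i=1$ it is at least $\log N$. At $i=N-g$ it is at least $\log(1+g)+\log(N/g)\ge\log N$, because $i\log(1+g/i)\ge\log(1+g)$ and $\gamma g\ge1$. Hence $h(\bR)\ge(1-\sigma)\epsilon\log(M/2)\ge\epsilon a$, as claimed.

Now let $1\le K<a/c$ and $\lambda:=K\lambda'$. For small $\epsilon$ we have $\lambda<\epsilon a$, and so
\[
K\Ef(\lambda/K|\bP)\le\lambda<\epsilon a\le\Es(\lambda|\bP).
\]
No such $K$ suffices, which proves the lemma.
\end{proof}

For part 1, take $(\gamma,v,\sigma)=(1,0,\frac12)$. Then $c=1$ and $a=\min\{\frac12\log\frac M2,\frac T8\}\ge\frac18\min\{T,L\}$.

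For part 2, let $M$ be large and take
\[
\gamma=\max\Big\{\frac1g,\frac1L\Big\},\qquad v=\frac{1-\gamma}{L+\sqrt L},\qquad\sigma=\frac2L .
\]
Since $T\ge L^3$, we have $a=(1-2/L)(L-\log2)\ge L-3$. Since $v\le1/L$,
\[
d(v,1)\le1-(1-\gamma)\frac{1+\log L}{L+\sqrt L},\qquad vL+\gamma=1-\frac{1-\gamma}{\sqrt L+1}.
\]
For large $M$, both quantities are at most $1-(1-\gamma)(\log L)/L$. Lemma~\ref{lem:ex} and $\gamma\le1/g+1/L$ then give
\[
K^*\ge(L-3)\Big(1+(1-\gamma)\frac{\log L}L\Big)\ge L+\Big(1-\frac1g\Big)\log L-4 .
\]
This completes the proof of Theorem~\ref{thm:many}.

\end{document}
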